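# Forgetting Times of Lasso-Penalized Observation-Driven Neural Network Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lasso penalty adds the sign of each parameter to the update of an observation-driven neural network. This leaves the Jacobian of the filter unchanged almost everywhere. We show that it nevertheless changes the order of the time the filter needs to forget its initialization, and we determine that order. For an output-layer filter with step size $\alpha$, independent data and Gaussian errors, the worst-case forgetting time is $\alpha^{-\nu+o(1)}$. The exponent is one if the Lasso sets no weight to zero and two if it sets one weight to zero. In general it is determined by an eigenvalue problem on a sphere. With $k$ independent irrelevant features, $\nu/k\to1$ as $k$ grows. The filter remains invertible, but its transients can be longer than its Lyapunov exponent suggests by an arbitrarily large power of $1/\alpha$.

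**Keywords:** observation-driven dynamics, invertibility, Lasso, random piecewise contractions.

**JEL Classification:** C22, C45.

## 1 Introduction

An observation-driven filter should eventually forget where it was started. This property, invertibility, is usually derived from a contraction condition on the updating map (Bougerol, 1993; Straumann and Mikosch, 2006; Blasques et al., 2018). Kooiker et al. (2026) take this route for observation-driven neural networks with fixed hidden layers. Their theory excludes the Lasso penalty because its derivative is discontinuous. They keep the penalty in their unrestricted networks, arguing that a parameter is unlikely to fall exactly on the discontinuity.

This paper asks what the penalty does to the memory of the filter. Wherever the penalized update is differentiable, it contracts exactly as the unpenalized one does. A criterion based on derivatives therefore predicts a forgetting time of order $1/\alpha$. We prove that the worst-case time is $\alpha^{-\nu+o(1)}$, where $\nu\ge2$ as soon as the Lasso sets a weight to zero. With $k$ independent irrelevant features, $\nu=k-o(k)$. We also prove that the filter is invertible for small step sizes, and that the gap between two runs during the long transient is only of order $\alpha$.

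The recursion is a leaky version of the zero-attracting LMS algorithm of Chen et al. (2009). The results we know for constant-step subgradient methods concern the risk or the invariant distribution of a single run (Ying and Sayed, 2018; Bianchi et al., 2022). That the iterates oscillate around zero is also known (McMahan, 2017). For deterministic piecewise contractions, Nogueira et al. (2014) prove generic asymptotic periodicity on the interval. The closest phenomenon is "stable chaos", in which simulations of linearly stable systems show transients that grow exponentially with the dimension (Crutchfield and Kaneko, 1988; Politi et al., 1993). We are not aware of an earlier determination of the time that two Lasso-penalized runs need to merge.

The proofs borrow several ideas. Reduction modulo one on an invariant tile comes from sigma-delta quantization (Güntürk and Thao, 2005), and the martingale approximation is that of Gordin (1969). Homogeneous test functions for a pair of paths are used by Baxendale and Stroock (1988), and our exponent is defined like the scaling exponent of Armstrong et al. (2011). Coalescence that depends on an effective dimension is familiar from rough Brownian flows (Le Jan and Raimond, 2002).

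Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Model

### 2.1 The penalized filter

The hidden layers are fixed. Let $y_t$ be the target, and let $a_t\in\mathbb R^p$ collect the features paired with it, namely the last hidden layer and a constant. With half the squared error as the loss, weight decay $\kappa>0$ and Lasso penalty $\lambda>0$, the output layer follows

$$\theta_t=\gamma\theta_{t-1}+\alpha(y_t-a_t^\top\theta_{t-1})a_t-\alpha\lambda\operatorname{sgn}(\theta_{t-1}),\qquad \gamma=1-\alpha\kappa. \tag{1}$$

The sign is taken elementwise, with $\operatorname{sgn}(0)=1$. Setting $\lambda=0$ gives the restricted filter of Kooiker et al. (2026). We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, and

$$M_t=\kappa I+a_ta_t^\top,\qquad H=\mathbb EM_t,\qquad \xi_t(\theta)=\frac{y_ta_t-M_t\theta}{2\lambda}.$$

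### 2.2 The forgetting time

Consider two runs $\theta_t,\theta_t'$ on the same data. Put $z_t=\theta_t/(2\alpha\lambda)$, $z_t'=\theta'_t/(2\alpha\lambda)$, $D_t=z_t-z_t'$ and $N_t=\frac12(\operatorname{sgn}z_t-\operatorname{sgn}z_t')$. Then

$$z_t=z_{t-1}-\tfrac12\operatorname{sgn}z_{t-1}+\xi_t(\theta_{t-1}),\qquad D_t=(I-\alpha M_t)D_{t-1}-N_{t-1}. \tag{2}$$

The runs *disagree* at time $t$ if $N_t\ne0$. The *forgetting time* $\tau$ is the last time at which they disagree, with $\tau=0$ if they never do. For small $\alpha$, the gap $|\theta_t-\theta_t'|$ shrinks by a factor $\gamma$ or better in each step after time $\tau+1$. Each disagreement, in contrast, forces the gap to be at least $\alpha\lambda$ at that time or the next.

## 3 Theoretical Properties

### 3.1 Size of the gap

We first bound the effect of the discontinuity for arbitrary data.

**Proposition 3.1.** *If $|a_t|\le V$ and $\alpha(\kappa+V^2)\le1$, then*

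$$|\theta_t-\theta_t'|\le\gamma^t|\theta_0-\theta_0'|+2\alpha\lambda C_0,\qquad C_0=\sqrt p\,(3+2V^2/\kappa).$$

So the penalty can keep two forecasts apart only by a small amount. It remains to find out for how long it does so.

### 3.2 Forgetting time and invertibility

Let $\theta^*$ minimize $\frac12\mathbb E(y_t-a_t^\top\theta)^2+\frac\kappa2|\theta|^2+\lambda\|\theta\|_1$. Let $J=\{i:\theta_i^*=0\}$, let $k=|J|$, and let $A$ contain the other indices. Define

$$\Pi v=v_J-H_{JA}H_{AA}^{-1}v_A,\qquad b_{i,t}=\Pi M_te_i\in\mathbb R^k,$$

where $\Pi$ is the identity if $A$ is empty.

**Assumption 3.1.**

*(i) The pairs $(a_t,y_t)$ are i.i.d. and $y_t=\mu(a_t)+\varepsilon_t$. Here $\mu$ is bounded, and $\varepsilon_t\sim N(0,\sigma^2)$ with $\sigma>0$ is independent of $a_t$.*

*(ii) Each $|a_{i,t}|$ is bounded and bounded away from zero, and $\mathbb E[a_ta_t^\top]$ is positive definite.*

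*(iii) $|\mathbb E[a_{i,t}(y_t-a_t^\top\theta^*)]|<\lambda$ for all $i\in J$.*

*(iv) $\mathbb E[b_{i,t}b_{i,t}^\top]$ is positive definite for all $i\in J$.*

Part (i) allows a misspecified network. Parts (i) and (ii) give each coordinate of $z_t$ a bounded conditional density, so after time zero the discontinuity is almost surely never hit. Part (iii) is the strict form of the Lasso optimality condition. Part (iv) excludes exact algebraic relations among the features.

To define the exponent, let $\operatorname{clip}$ be the projection onto $[-\frac12,\frac12]$ and $\operatorname{soft}(x)=x-\operatorname{clip}(x)$. For $i\in J$, start the chain $x_t=\operatorname{soft}(x_{t-1})+\xi_{i,t}(\theta^*)$ at $x_0=0$ and put

$$L_i=\min\{t\ge1:|x_t|<\tfrac12\},\qquad B_i=\sum_{t=1}^{L_i}M_{t+1}e_i,\qquad \Omega_i=\frac{\mathbb E[\Pi B_i(\Pi B_i)^\top]}{\mathbb EL_i}.$$

For functions on $\mathbb R^k\setminus\{0\}$, define

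$$\mathcal LW(u)=\sum_{i\in J}|u_i|\operatorname{tr}\big(\Omega_i\nabla^2W(u)\big).$$

Let $\mathcal H_\beta$ be the set of positive $C^2$ functions that are positively homogeneous of degree $-\beta$, and let

$$\beta^*=\sup\big(\{0\}\cup\{\beta>0:\ \mathcal LW<0\text{ everywhere for some }W\in\mathcal H_\beta\}\big).$$

This number is finite (Lemma C.3) and does not depend on $\alpha$. The *forgetting exponent* is $\nu=1$ if $k=0$ and $\nu=2+\beta^*$ if $k\ge1$. For $k=1$ it equals two.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\epsilon>0$. As $\alpha\to0$:*

*(i) $\mathbb P(\tau>\alpha^{-\nu-\epsilon})\to0$, uniformly over initial values in any bounded set.*

*(ii) $\mathbb P(\tau<\alpha^{-\nu+\epsilon})\to0$ for the initial values $\theta_0=\theta^*+\alpha\lambda e_i$ and $\theta_0'=\theta^*$, with any $i\in J$. If $k=0$, the same holds for $\theta_0=-\theta_0'=e_1$.*

The mechanism behind the theorem is as follows. In (2), the penalty changes $D_t$ by integer vectors, so only the term $-\alpha M_tD_{t-1}$ can move its fractional part. The zero weights of the two runs quickly acquire nearly the same distribution. Their difference then has mean almost zero, and the contraction cancels on average.

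What remains is a martingale on a torus that moves on the time scale $\alpha^{-2}$. Near the origin its generator is proportional to $\mathcal L$. The runs merge once this martingale comes within a distance of order $\alpha$ of the origin, which takes about $\alpha^{-\beta^*}$ attempts.

**Corollary 3.1.** *Under Assumption 3.1 and for all sufficiently small $\alpha$, the filter (1) is invertible. It has a unique stationary solution $\theta_t^{\rm s}$ that is a fixed measurable function of current and past data. This solution is ergodic and has finite second moments. For each initial value, $|\theta_t-\theta_t^{\rm s}|=O(\gamma^t)$ almost surely.*

Under Assumption 3.1, penalized candidates therefore meet the stationarity and convergence conditions that Kooiker et al. (2026) impose for their combination weights.

### 3.3 Irrelevant features

**Corollary 3.2.** *Let Assumption 3.1 (i) and (ii) hold and let $k\ge1$. Suppose the features in $J$ are i.i.d., have mean zero, and are independent of $(a_{A,t},y_t)$. Then parts (iii) and (iv) hold. There is a $\rho>0$, which does not change when further such features are added, such that*

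$$\frac{k+\rho}{1+\rho}\le\nu\le\max\{2,k\},\qquad \nu\ge\frac{(d-1)k}{1+\rho k^{1-2/d}}\quad\text{for every }1<d<2.$$

*In particular, $\nu/k\to1$ as $k\to\infty$.*

Thus one or two irrelevant features square the forgetting time, and $k$ of them raise it to the power $k-o(k)$. The bound $\log\gamma$ on the Lyapunov exponent is the same in all these cases.

## 4 Conclusion

The Lasso penalty preserves invertibility, but it ties the forgetting time to the number of zero weights. Replacing the sign step by soft thresholding (Duchi and Singer, 2009) removes the effect, because that map is nonexpansive and the usual contraction argument applies.

Our exponent describes the worst case over initial values, with $k$ fixed as $\alpha\to0$. We have not treated serially dependent data, the Huber loss or Adam scaling.

## A Size of the gap and the frozen filter

Throughout, $c$ and $C$ are positive constants that do not depend on $\alpha$ and may change from line to line. We write $\langle v\rangle$ for the elementwise reduction of $v$ modulo one to $[-\frac12,\frac12)$, and $\mathbb T^k$ for the torus.

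### A.1 Proof of Proposition 3.1

Let $\delta(v)$ be the distance from $v$ to $[-1,1]^p$. Each $N_{i,t}$ is zero or has the sign of $D_{i,t}$, so $\delta(D_t-N_t)\le\delta(D_t)$. Let $v$ be the point of the cube nearest to $D_t-N_t$. Then

$$D_{t+1}-v=(I-\alpha M_{t+1})(D_t-N_t-v)-\alpha M_{t+1}(v+N_t).$$

Since $\|I-\alpha M_{t+1}\|\le\gamma$, we get $\delta(D_{t+1})\le\gamma\delta(D_t)+2\alpha\sqrt p(\kappa+V^2)$. Iterating gives $|D_t|\le\gamma^t|D_0|+C_0$. □

### A.2 The frozen filter

Let $k\ge1$. By Assumption 3.1 (iii), there is a closed ball $\mathcal N$ around $\theta^*$ on which $|\mathbb E\xi_{i,t}(\vartheta)|<\frac12$ for all $i\in J$. For fixed $\vartheta\in\mathcal N$, consider the recursions in $\mathbb R^k$

$$\hat z_t=\hat z_{t-1}-\tfrac12\operatorname{sgn}\hat z_{t-1}+\xi_{J,t}(\vartheta),\qquad x_t=\operatorname{soft}(x_{t-1})+\xi_{J,t}(\vartheta).$$

A *frozen pair* consists of two solutions $\hat z_t,\hat z_t'$ of the first recursion. Put $\hat D_t=\hat z_t-\hat z_t'$. The *phase* $u=\langle\hat D_t\rangle$ is constant, and $|\hat D_{i,t}|\le\max\{1,|\hat D_{i,0}|\}$. All bounds below are uniform in $\vartheta$.

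Given $a_t$, the variable $\xi_{i,t}(\vartheta)$ is Gaussian, with bounded mean and with variance bounded above and below. For small $\omega>0$, any coordinate $v_t$ of either recursion therefore satisfies

$$\mathbb E[\cosh(\omega v_t)\mid v_{t-1}]\le e^{-c}\cosh(\omega v_{t-1})+C. \tag{3}$$

We use a standard consequence of geometric drift (Meyn and Tweedie, 2009, Chapter 15). Suppose a Markov kernel satisfies $PG\le e^{-c}G+C$ with $G\ge1$. Suppose also that from each sublevel set of $G$, the chain reaches a given set within a bounded time with probability bounded below. Then the hitting time exceeds $t$ with probability at most $Ce^{-ct}$ times the initial value of $G$. In particular, $L_i$ has an exponential tail.

**Lemma A.1.** *The recursion for $x_t$ has a stationary solution that is a function of current and past data. Let $w_0$ be uniform on $[-\frac12,\frac12)^k$ and independent of all data, and let $w_t=\langle w_{t-1}+\operatorname{clip}(x_{t-1})+\frac12\rangle$. Then*

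$$\hat z_t=x_t+w_t,\qquad \hat z_t'=x_t+\langle w_t-u\rangle \tag{4}$$

*is a stationary frozen pair. At time $t$, the law of any frozen pair with phase $u$ is within $C\exp(C|\hat z_0|+C|\hat z_0'|-ct)$ of the law (4) in total variation.*

*Proof. Step 1: copies of $x_t$ merge.* Work in one coordinate. If the midpoint of two copies lies in $[-\frac14,\frac14]$, the next step makes them equal or reduces their distance by at least $\frac12$. The Gaussian noise can put the midpoint there repeatedly, so by (3) the merging time has an exponential tail. Iterating from the remote past gives the stationary solution, and $\mathbb E\cosh(\omega x_{i,t})\le C$.

*Step 2: an absorbing interval.* The difference $w_t=\hat z_t-x_t$ satisfies

$$w_{t+1}=w_t+\operatorname{clip}(x_t)-\tfrac12\operatorname{sgn}(x_t+w_t).$$

Suppose $w_t\in[-\frac12,\frac12)$. If $|x_t|\ge\frac12$, then $w_{t+1}=w_t$. Otherwise $|\hat z_t|<1$ and $w_{t+1}=\hat z_t-\frac12\operatorname{sgn}\hat z_t\in[-\frac12,\frac12)$. The interval is thus absorbing, and on it $w_t$ follows the stated rotation. Rotations preserve the uniform law, so (4) is a stationary frozen pair.

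If $w_t\ge\frac12$ and $x_t\in(-\frac12,0)$, then $w_t$ decreases by an amount in $(\frac12,1)$. The case $w_t<-\frac12$ is symmetric. By (3), the absorption time has an exponential tail.

*Step 3: the uniform law.* Let $\tilde x$ be the copy of $x$ started from zero at time $\lfloor t/2\rfloor$. Outside an event whose probability obeys the stated bound, $\tilde x_t=x_t$ and both runs have been absorbed. Then (4) holds with

$$w_t=\Big\langle\hat z_0+\sum_{j=1}^t\big(\xi_{J,j}(\vartheta)+\tfrac12\big)-\tilde x_t\Big\rangle.$$

The terms with $j\le t/2$ are independent of the other terms and of $\tilde x_t$. By Assumption 3.1 (ii), the law of a sum of $k$ terms dominates a multiple of Lebesgue measure on the unit cube. Modulo one, the sum over $j\le t/2$ is therefore within $Ce^{-ct}$ of uniform. □

In the stationary pair, $\hat D_{i,t}$ equals $u_i$ minus $\operatorname{sgn}(u_i)$ times the indicator that $w_{i,t}$ lies in a fixed arc of length $|u_i|$. Hence

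$$\mathbb E\hat D_t=0,\qquad \mathbb E|\hat D_{i,t}|\le2|u_i|. \tag{5}$$

Let $\hat Y_t=\sum_{i\in J}b_{i,t}\hat D_{i,t-1}$ and $\Gamma_h=\mathbb E[\hat Y_1\hat Y_{1+h}^\top]$. Lemma A.1 gives $\|\Gamma_h\|\le Ce^{-c|h|}$. Define $\Sigma(u,\vartheta)=\sum_{h\in\mathbb Z}\Gamma_h$ and $\Sigma(u)=\Sigma(u,\theta^*)$.

**Lemma A.2.** *The function $\Sigma$ is continuous on $\mathbb T^k\times\mathcal N$. The matrices $\Omega_i$, and $\Sigma(u)$ for $u\ne0$, are positive definite. As $(u,\vartheta)\to(0,\theta^*)$,*

$$\Sigma(u,\vartheta)=\sum_{i\in J}|u_i|\Omega_i+o(|u|).$$

*Proof. Step 1: autocovariances.* Let $\phi_{i,h}=\langle\sum_{j=0}^{h-1}(\operatorname{clip}(x_{i,j})+\frac12)\rangle$. Given the data, the coordinates of $\hat D$ are independent with mean zero. Computing the overlap of two arcs gives, for $h\ge0$,

$$\Gamma_h=\sum_{i\in J}\mathbb E\Big[b_{i,1}b_{i,1+h}^\top\big((|u_i|-|\phi_{i,h}|)^+-u_i^2\big)\Big].$$

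By Step 1 of Lemma A.1, $x_t$ is continuous in probability as a function of $\vartheta$. So each $\Gamma_h$ is continuous, and so is $\Sigma$.

*Step 2: expansion.* Let $E_{i,h}$ be the event that $|x_{i,j}|\ge\frac12$ for all $0\le j<h$. It has probability at most $Ce^{-ch}$, and on it $\phi_{i,h}=0$. A union bound over the last $j<h$ with $|x_{i,j}|<\frac12$, together with the bounded conditional density of $x_{i,j}$, gives $\mathbb P(|\phi_{i,h}|<|u_i|,\ E_{i,h}^c)\le Ch|u|$. Hence

$$\Gamma_h=\sum_{i\in J}|u_i|\,\mathbb E[b_{i,1}b_{i,1+h}^\top;E_{i,h}]+O\big((1+h)|u|^2\big).$$

Use this for $h\le|u|^{-1/4}$ and the exponential bounds for larger $h$. The total error is $O(|u|^{3/2})$.

Divide time into cycles, each ending at a visit of $x_i$ to $(-\frac12,\frac12)$. Then $E_{i,h}$ says that times $0$ and $h$ lie in the same cycle. By the cycle formula for stationary sequences, the coefficient of $|u_i|$ in $\Sigma$ equals $\Omega_i$ when $\vartheta=\theta^*$. This coefficient is continuous in $\vartheta$ by dominated convergence.

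*Step 3: definiteness.* We have $\mathbb E[L_i]\,\Omega_i\succeq\mathbb P(L_i=1)\,\mathbb E[b_{i,2}b_{i,2}^\top]\succ0$.

Now suppose $u_i\ne0$ and $v^\top\Sigma(u)v=0$. By Step 1, $\Sigma$ is a sum of long-run covariances, one per coordinate. So $v^\top b_{i,t}\hat D_{i,t-1}$ has long-run variance zero. Let

$$G(\hat z_{i,0},\hat D_{i,0})=\sum_{t\ge1}\mathbb E[v^\top b_{i,t}\hat D_{i,t-1}\mid\hat z_{i,0},\hat D_{i,0}],$$

which converges in $L^2$ by Lemma A.1. The long-run variance is the variance of the martingale difference

$$v^\top b_{i,1}\hat D_{i,0}+G(\hat z_{i,1},\hat D_{i,1})-G(\hat z_{i,0},\hat D_{i,0}),$$

so this difference vanishes almost surely.

Given $a_1$ and the state at time zero, only $\hat z_{i,1}$ is random, and it has a positive density. Hence $G$ is almost everywhere a function of its second argument alone. The event $\hat D_{i,1}=\hat D_{i,0}$ has positive probability and is independent of $a_1$. On it, $v^\top b_{i,1}=0$. Assumption 3.1 (iv) gives $v=0$. □

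## B Martingale approximation

Let $k\ge1$. We treat two kinds of start together:

- a *general start* in a fixed bounded set, for which $t_0=\lceil\alpha^{-3/2}\rceil$;
- the *special start* of Theorem 3.1 (ii), for which $t_0=0$.

Times range over $[t_0/2,T]$, where $T=\lceil\alpha^{-\nu-2}\rceil$. We write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on the data up to $s$, and put

$$\ell=\lceil\log^3(1/\alpha)\rceil,\qquad n=\lceil\ell/\alpha\rceil,\qquad u_t=\langle D_{J,t}\rangle,\qquad r_t=|u_t|+|D_{A,t}|+\alpha.$$

A quantity is *negligible* if it is smaller than every power of $\alpha$ as $\alpha\to0$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>\alpha^{-\epsilon}Y)$ is negligible for each $\epsilon>0$, uniformly in times and initial values.

By a union bound, such estimates hold at all times simultaneously, including stopping times. If also $Y\ge\alpha^C$ is known at time $s$ and $\mathbb E|X|^2\le\alpha^{-C}$, then the Cauchy–Schwarz and Markov inequalities give $\mathbb E_s|X|\prec Y$. Statements about the runs in Appendices B and C hold outside an event of negligible probability. All integrands are polynomially bounded in $L^2$, so these events contribute negligibly to expectations.

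### B.1 Comparison with the frozen filter

**Lemma B.1.** *We have $|D_t|\le C_0+1$, $\theta_t-\theta^*\prec\alpha^{1/2}$ and $|z_{J,t}|\le\log^2(1/\alpha)$, and likewise for the second run. In particular, $N_{A,t}=0$.*

*Proof.* The first bound follows from Proposition 3.1. For the second, write $\Delta_t=\theta_t-\theta^*=\Delta_{t-1}+\alpha G_t$. Strong convexity gives $\Delta_{t-1}^\top\mathbb E_{t-1}G_t\le-\kappa|\Delta_{t-1}|^2$, and $|G_t|\le C(1+|\varepsilon_t|+|\Delta_{t-1}|)$. For each integer $q\ge1$ and small $\alpha$, Taylor's formula and Young's inequality yield

$$\mathbb E_{t-1}|\Delta_t|^{2q}\le\gamma|\Delta_{t-1}|^{2q}+C_q\alpha^{q+1}\qquad\text{for all }t\ge1. \tag{6}$$

Iterating and applying Markov's inequality gives the second bound.

While $\theta_{t-1}\in\mathcal N$, each $z_{i,t}$ with $i\in J$ satisfies (3). On the event that the run stays in $\mathcal N$, iterate (3) over the last $n$ steps, starting from $|z_{t-n}|\le C/\alpha$. For the special start, iterate from time zero. This bounds the mean of $\cosh(\omega z_{i,t})$ on that event by $C$, which gives the third bound. □

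**Lemma B.2.** *Let $(\vartheta,\delta)$ be $(\theta_s,\alpha)$ or $(\theta^*,\alpha^{1/2})$. Start a frozen pair at time $s$ from $(z_{J,s},z'_{J,s})$ on the same data. Except with $\mathbb P_s$-probability $O_\prec(\delta)$, the coordinates in $J$ of both runs stay within $O_\prec(\delta)$ of their frozen versions, and have the same signs, up to time $s+3\ell$.*

*Proof.* During this period both runs are within $O_\prec(\delta)$ of $\vartheta$. By (2), the discrepancy is $O_\prec(\delta)$ up to the first difference in sign. Such a difference requires a frozen coordinate to be within $O_\prec(\delta)$ of zero. The claim follows from the bounded conditional densities. □

Combining Lemmas A.1, B.1 and B.2 with (5) gives

$$\mathbb E_sD_{J,s+h}\prec\alpha,\qquad \mathbb E_s|D_{J,s+h}|\prec r_s\qquad(\ell\le h\le3\ell). \tag{7}$$

By iterated expectations, the first bound holds for all $h\ge\ell$.

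### B.2 The martingale

**Lemma B.3.** *The variable $R_t=\sum_{j=t}^T\mathbb E_tD_{J,j}$ satisfies $R_t\prec1$.*

*Proof. Step 1: overlap.* Fix $K>|\theta^*|+1$. Take two states of norm at most $K$ with $|D|\le C_0+1$, and relabel the current time as zero. We claim that their laws after $p+1$ steps have common mass at least $c$.

With probability at least $c$, the matrix $(a_2,\dots,a_{p+1})$ has an inverse of norm at most $C$. Suppose that in these $p$ steps the sign vector is held at one fixed value for both runs. Then $z_{p+1}$ is affine in $\varepsilon=(\varepsilon_2,\dots,\varepsilon_{p+1})$, and for small $\alpha$ its linear part has a bounded inverse. Since $|D_1|\le C$, there is a bounded shift $h$ such that the second run with errors $\varepsilon+h$ ends where the first run with errors $\varepsilon$ does.

For $|\varepsilon|\le1$, both scaled paths move by at most a constant. The signs really are fixed and equal if every $|z_{i,1}|$ exceeds a large enough constant. This excludes only $p$ intervals of bounded length for $\varepsilon_1$. With probability at least $c$ it therefore holds with $\varepsilon_1$ bounded. The Gaussian densities at $\varepsilon$ and $\varepsilon+h$ are bounded below, which proves the claim.

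*Step 2: coupling.* From time $t$, couple the two conditional laws in rounds. Each round consists of a maximal coupling over $p+1$ steps, followed by $n$ steps with common data. By Lemma B.1, both copies keep norm at most $K$ except with negligible probability. Proposition 3.1 then restores $|D|\le C_0+1$ at the end of each round.

After $\ell$ rounds, the copies agree except with negligible probability. Hence $\mathbb E_tD_{J,j}$ is negligible for $j\ge t+\ell(n+p+1)$. By (7), the remaining terms sum to at most $C\ell+\ell(n+p+1)O_\prec(\alpha)\prec1$. □

Define the martingale $S_t=\sum_{j\le t}\zeta_j$ by

$$\zeta_t=(M_t-H)D_{t-1}+H_{\cdot J}(R_t-\mathbb E_{t-1}R_t),$$

where $H_{\cdot J}$ contains the columns indexed by $J$. Since $D_{J,t-1}=R_{t-1}-\mathbb E_{t-1}R_t$,

$$M_tD_{t-1}=H_{\cdot A}D_{A,t-1}+H_{\cdot J}(R_{t-1}-R_t)+\zeta_t. \tag{8}$$

Let $U_t=\Pi D_{t_0}-\alpha\Pi(S_t-S_{t_0})$, which is a martingale from time $t_0$ on. We have $\Pi H_{\cdot A}=0$ and $\Pi N_t\in\mathbb Z^k$, so (2) and (8) give

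$$\langle U_t-u_t\rangle\prec|D_{A,t}|+\alpha. \tag{9}$$

**Lemma B.4.**

*(i) For $s<t$, we have $\sum_{j=s}^{t-1}|D_j|+|S_t-S_s|\prec1+\sum_{j=s}^{t-1}r_j$.*

*(ii) For $t\ge t_0$, we have $|D_{A,t}|+|\langle U_t-u_t\rangle|\prec\sqrt{\alpha r_t}$.*

*Proof. Step 1: part (i).* For adapted variables $X_j\in[0,1]$, the process $\exp\sum_j(X_j-2\mathbb E_{j-1}X_j)$ is a supermartingale. Apply this to $|D_{J,j}|/(C_0+1)$ along each residue class modulo $\ell$, and bound the conditional means by (7). The first $\ell$ terms contribute at most $C\ell$. This bounds $\sum|D_j|$. The bound on $S_t-S_s$ follows from (8) and Lemma B.3.

*Step 2: cancellation.* Fix a dyadic number $r\in[\alpha,C]$, and stop $S$ at the first time from $s$ on with $r_j>r$. By part (i), the stopped increments over blocks of length $\lceil1/r\rceil$ are $O_\prec(1)$. Burkholder's inequality and a union bound over $r$ give

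$$S_t-S_s\prec\Big(1+(t-s)\max_{s\le j\le t}r_j\Big)^{1/2}. \tag{10}$$

*Step 3: part (ii).* With $Q_t=S_{A,t}-H_{AJ}R_t$, equations (2) and (8) give

$$D_{A,t}=(I-\alpha H_{AA})D_{A,t-1}-\alpha(Q_t-Q_{t-1}).$$

Unfold this over $n$ steps and sum by parts. Since $H_{AA}\succeq\kappa I$, we obtain

$$|D_{A,t}|\le C\gamma^n+C\alpha\max_{t-n\le s\le t}|Q_t-Q_s|\prec\Big(\alpha\max_{t-n\le s\le t}r_s\Big)^{1/2}. \tag{11}$$

For the special start, windows are cut off at time zero, where $D_{A,0}=0$.

Let $r^{(j)}$ be the maximum of $r_s$ over $[t-jn,t]$. For each fixed $j$, equations (9) to (11) imply $r^{(j)}\prec r_t+(\alpha r^{(j+1)})^{1/2}$. As $\alpha\le r_t$, a bound $r^{(j+1)}\prec\alpha^{-b}r_t$ thus gives $r^{(j)}\prec\alpha^{-b/2}r_t$. The bound with $b=1$ holds for every $j$, so $r^{(1)}\prec r_t$. Now apply (11) and (9). □

### B.3 The covariance over a block

Fix a small $\eta>0$, and put $m=\lceil\alpha^{\eta-1}\rceil$, $\bar r=\alpha^{1-2\eta}$ and $v_t=\langle U_t\rangle$. By Lemma B.4 (ii), $|v_s|\ge\bar r$ implies $r_s=(1+o(1))|v_s|$, while $|v_s|<\bar r$ implies $r_s\le2\bar r$.

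**Lemma B.5.** *Let $s\ge t_0$ and $\Delta U=U_{s+m}-U_s$. On the event $|v_s|\ge\bar r$, uniformly as $\alpha\to0$,*

$$\Delta U\prec\alpha^\eta|v_s|,\qquad \mathbb E_s[\Delta U\Delta U^\top]=\alpha^2m\big(\Sigma(v_s)+o(|v_s|)\big).$$

*Proof. Step 1: the phase moves little.* By (2) and Lemma B.4 (i), the phase $u_t$ and the size $r_t$ change within the block by $O_\prec(\alpha+\alpha m\max r_j)$. Hence $\max r_j\le2r_s$, and the changes are $O_\prec(\alpha^\eta r_s)$. The same lemma gives the bound on $\Delta U$.

*Step 2: reduction.* Let $Y_t=\sum_{i\in J}b_{i,t}D_{i,t-1}$. By (8),

$$-\Delta U/\alpha=\sum_{t=s+1}^{s+m}Y_t+\sum_{t=s+1}^{s+m}\Pi(M_t)_{\cdot A}D_{A,t-1}+O_\prec(1).$$

The second sum is a martingale with increments $O_\prec(\alpha^{1/2})$, so its conditional second moment is $O_\prec(1)$. Since $mr_s\ge c\alpha^{-\eta}$, it suffices to compute the second moment of the first sum up to $o(mr_s)$.

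*Step 3: second moment.* For $t'>t+\ell$, equation (7) gives $\mathbb E_tY_{t'}\prec\alpha$. These pairs contribute

$$O_\prec(m\alpha)\,\mathbb E_s\sum_t|Y_t|\prec\alpha^\eta mr_s.$$

For $0\le h\le\ell$, condition at time $j=t-1-\ell$. Lemmas A.1 and B.2 give

$$\mathbb E_j[Y_tY_{t+h}^\top]=\Gamma_h(u_j,\theta_j)+O_\prec(\alpha).$$

The ends of the block contribute $O(\ell^2)$. Summing over $h$ and adding transposes gives $\Sigma(u_j,\theta_j)+O_\prec(\alpha)$ for each remaining $t$. By Step 1 and Lemmas A.2 and B.4 (ii), this equals $\Sigma(v_s)+o(|v_s|)$. □

## C Proof of Theorem 3.1

Appendix B describes the phase down to the distance $\bar r$. We first treat smaller distances, then construct test functions, and finally combine the two.

### C.1 Merging at small distances

**Lemma C.1.** *If $N_s=0$ and $|D_s|\le c$, the conditional probability that the runs never disagree again is at least $\exp(-C|D_s|/\alpha)$.*

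*Proof.* Up to the next disagreement, $|D_t|\le\gamma^{t-s}|D_s|$. A disagreement at time $t$ requires $|z_{i,t}|\le|D_t|$ for some $i$. By the bounded conditional densities, the probability of none is at least $\prod_{j\ge1}(1-C\gamma^j|D_s|)$. □

**Lemma C.2.** *There is a constant $C_1$ such that, for all small $\eta$ and $t_0\le s\le T/2$, the bound $r_s\le2\bar r$ implies $\mathbb P_s(\tau\le s+\alpha^{-2})\ge\alpha^{C_1\eta}$.*

*Proof.* Put $X_t=D_t/\alpha$ and $\Lambda=\alpha^{-3\eta}$. Call $t$ *calm* if $N_t=0$ and $|X_t|\le\Lambda^2$. By (2) and (7), with conditional probability $1-o(1)$ we have $|X_t|\le\Lambda$ at both $t=s+\ell$ and $t=s+\ell+1$. This forces $N_{s+\ell}=0$. We may therefore start at a calm time with $|X|\le\Lambda$.

From a calm time $s$, run one *cycle* as follows. Let $m'=\lceil\alpha^{-1/4}\rceil$, and let $t_1$ be the next disagreement. The cycle ends at $s'=t_1+\ell$ if $t_1\le s+m'$, and at $s'=s+m'$ otherwise. The symbol $\tilde O$ hides factors $\alpha^{-C\eta}$, with $C$ independent of $\eta$.

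*Step 1: the rate of disagreement.* Let $s+\ell<t\le s+m'$ and $i\in J$. On $\{t_1\ge t\}$ we have $D_t=D_s+\tilde O(\alpha^{7/4})$. Moreover, $N_{i,t}\ne0$ exactly when $z_{i,t}$ lies between $0$ and $D_{i,t}$.

Write $\bar z=z_{t-1}-\frac12\operatorname{sgn}z_{t-1}$, and let $g_i$ be the density of $\xi_{i,t}(\theta^*)$, which is bounded and Lipschitz. On the interval just described, the conditional density of $z_{i,t}$ is $g_i(-\bar z_i)+\tilde O(\alpha^{1/2})$.

By Lemmas A.1 and B.2, $\mathbb E_sg_i(-\bar z_i)$ is within $O_\prec(\alpha^{1/2})$ of the stationary density of $x_{i,t}+w_{i,t}$ at zero. That density is $\mathbb P(|x_{i,t}|<\frac12)$, which equals $1/\mathbb EL_i$ by Kac's formula. Since $\mathbb P_s(t_1<t)=\tilde O(\alpha^{3/4})$,

$$\mathbb P_s(t_1=t,\ N_{i,t}\ne0)=\frac{\alpha|X_{i,s}|}{\mathbb EL_i}+\tilde O(\alpha^{3/2}). \tag{12}$$

The first $\ell$ values of $t$ have total probability $\tilde O(\alpha)$.

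A simultaneous disagreement in coordinates $i$ and $j$ requires $\bar z_i/a_{i,t}-\bar z_j/a_{j,t}=\tilde O(\alpha)$. This condition does not involve $\varepsilon_t$. It has probability $\tilde O(\alpha^{1/2})$, by the same two lemmas and the uniformity of $w_t$. Simultaneous disagreements therefore fall within the error in (12). So does the case in which $D_{i,t}$ and $D_{i,s}$ differ in sign.

*Step 2: the effect of a disagreement.* Suppose $N_{t_1}=e_i$, the opposite sign being symmetric. The two $i$-th coordinates are within $\tilde O(\alpha)$ of zero, on opposite sides. Restart $x_i$ from zero at time $t_1$.

By Lemma B.2 and the bounded densities, the following holds except with conditional probability $\tilde O(\alpha^{1/2})$. For $t_1<t\le t_1+L_i$, the two coordinates have the signs of $x_{i,t}-\frac12$ and $x_{i,t}+\frac12$. They next disagree at time $t_1+L_i<s'$, and there is no other disagreement up to $s'$.

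Thus $D_t=-e_i+\tilde O(\alpha)$ for exactly these $L_i$ periods. By (2), covering both signs,

$$X_{s'}=X_s+\operatorname{sgn}(X_{i,s})B_i+\tilde O(\alpha^{3/4}),$$

where $B_i$ is computed from the data after $t_1$.

*Step 3: the generator.* Let $f$ be bounded with two bounded derivatives, and let $f_t=f(X_t)\mathbf 1\{N_t=0\}$. In a cycle without disagreement, $X_{s'}=X_s-\alpha\sum_{t=s+1}^{s'}M_tX_s+\tilde O(\alpha^{3/2})$. Together with Steps 1 and 2, this gives

$$\mathbb E_sf_{s'}-f_s=\alpha m'\big(\mathcal Af(X_s)+\tilde O(\alpha^{1/4})\big), \tag{13}$$

where

$$\mathcal Af(X)=-\nabla f(X)^\top HX+\sum_{i\in J}\frac{|X_i|}{\mathbb EL_i}\,\mathbb E\big[f(X+\operatorname{sgn}(X_i)B_i)-f(X)\big].$$

*Step 4: a test function.* Let $Q(X)=1+|\Pi X|^2+|X_A|^2$, which is comparable to $1+|X|^2$, and let $f=Q^{-q}$. The vector $B_i$ has an exponential tail, and $\mathbb EB_i=\mathbb E[L_i]He_i$ by Wald's identity. Taylor's formula and $\Pi H_{\cdot A}=0$ give, for large $|X|$,

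$$\frac{\mathcal Af}{qQ^{-q-1}}=2X_A^\top H_{AA}X_A+\sum_{i\in J}\frac{|X_i|}{\mathbb EL_i}\,\mathbb E\Big[\frac{q+1}{2Q}(B_i^\top\nabla Q)^2-|\Pi B_i|^2-|(B_i)_A|^2\Big]+O(1).$$

Since $\Omega_i\succ0$, there is a $\delta\in(0,\frac12)$ such that $\mathbb E(B_i^\top\nabla Q)^2\ge cQ$ whenever $|X_A|\le\delta|X|$ and $|X|\ge1$. Choose $q$ so large that the expectations in the sum are then at least one. If instead $|X_A|>\delta|X|$, the first term is of order $|X|^2$ and dominates. Hence there is a constant $K$ with $\mathcal Af(X)\ge c|X|^{-2q-1}$ for $|X|\ge K$.

*Step 5: stopping.* Run cycles until one ends with $|X|\le K$ or at a time that is not calm. For small $\eta$, equation (13) shows that each cycle raises the mean of $f_t\in[0,1]$ by at least $c\alpha m'\Lambda^{-4q-2}$. A cycle lasts at most $2m'$ steps. The probability of not stopping within $\alpha^{-3/2}$ steps is therefore at most $C\alpha^{1/2}\Lambda^{4q+2}$.

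Initially $f_t\ge c\Lambda^{-2q}$, whereas $f_t\le C\Lambda^{-4q}$ at a time that is not calm. By optional stopping, a calm time with $|X|\le K$ is reached with probability at least $c\Lambda^{-2q}$. Lemma C.1 completes the proof, with $C_1=6q+1$. □

### C.2 Homogeneous test functions

**Lemma C.3.** *The number $\beta^*$ is finite. For $0<\beta<\beta^*$, some $W\in\mathcal H_\beta$ has $\mathcal LW<0$. For $\beta>\beta^*$, some $W\in\mathcal H_\beta$ has $\mathcal LW>0$.*

*Proof.* Euler's identity shows that $\nabla W\ne0$ for $W\in\mathcal H_\beta$. For $d>0$,

$$\mathcal L(W^d)=dW^{d-1}\mathcal LW+d(d-1)W^{d-2}\sum_i|u_i|\nabla W^\top\Omega_i\nabla W.$$

Taking $d<1$ proves the claim for $\beta<\beta^*$.

If $k=1$, every $W\in\mathcal H_\beta$ has $W''>0$, so $\beta^*=0$ and the last claim holds. Let $k\ge2$ and $\beta^*<\beta'<\beta$. The map $\phi\mapsto\mathcal L(|u|^{-\beta'}\phi(u/|u|))$, restricted to the unit sphere, is uniformly elliptic with Lipschitz coefficients. By the Krein–Rutman theorem, such an operator on a compact connected manifold has a real eigenvalue with a positive $C^2$ eigenfunction. The eigenvalue is nonnegative by the definition of $\beta^*$. Raising the corresponding $W$ to the power $\beta/\beta'>1$ makes the inequality strict.

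Finally, we record a comparison principle. Two positive continuous functions $W_1,W_2$ of the same degree can be rescaled so that $W_1\ge W_2$, with equality at some point. If both are $C^2$ near that point, then $\mathcal LW_1\ge\mathcal LW_2$ there. Since $\mathcal L|u|^{-\beta}>0$ for large $\beta$, it follows that $\beta^*<\infty$. □

### C.3 Conclusion of the proof

We may assume $\epsilon<1$.

*Step 1: the case $k=0$.* By (6), both runs have the signs of $\theta^*$ throughout $[2n,3n]$. Then $D_{3n}$ is negligible, and Lemma C.1 gives part (i). Part (ii) follows from $\mathbb E|\theta_t-\theta_0|\le C\alpha t$, applied to both runs.

*Step 2: a block formula for $k\ge1$.* Let $F$ be $C^2$ on $\mathbb T^k\setminus\{0\}$, and equal near zero to a constant plus some $W\in\mathcal H_\beta$. Write $\mathcal GF=\operatorname{tr}(\Sigma\nabla^2F)$. By Lemma A.2,

$$\mathcal GW=\mathcal LW+o(|v|^{-\beta-1})\quad\text{as }v\to0,$$

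and $\mathcal LW$ is homogeneous of degree $-\beta-1$. Redefine $F$ as zero on $|v|<\bar r/2$. Since $U_t$ is a martingale, Lemma B.5 and Taylor's formula give, on $|v_s|\ge\bar r$,

$$\mathbb E_sF(v_{s+m})-F(v_s)=\tfrac12\alpha^2m\big(\mathcal GF(v_s)+o(1)|v_s|^{-\beta-1}\big). \tag{14}$$

*Step 3: the lower bound.* Take the special start, so that $|v_0|=\frac12$. Let $\tau_1$ be the first multiple of $m$ at which $|v_t|<\bar r$. If $\tau\le t$, then $D_j$ is negligible for $j\ge t+n$, and so $v_j\prec\alpha$ by (9). Hence $\tau_1\le t+n+m$, and it suffices to bound $\tau_1$ from below.

If $\beta^*=0$, we use $\zeta_t\prec1$. Doob's inequality shows that $\max|U_t-U_0|$ over $t\le2\alpha^{-2+\epsilon}$ tends to zero in probability. This proves part (ii) in that case.

If $\beta^*>0$, take $0<\beta<\beta^*$ and $W$ from Lemma C.3. Extend $W$ from a neighbourhood of zero to a positive function $F$. The right side of (14) is then at most $C\alpha^2m$, and $F(v_{\tau_1})\ge c\bar r^{-\beta}$. Optional stopping gives, up to a negligible term,

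$$\mathbb P(\tau_1\le t)\le C(1+\alpha^2t)\,\alpha^{\beta(1-2\eta)}.$$

Choosing $\beta$ close to $\beta^*$ and $\eta$ small proves part (ii).

*Step 4: a test function for the upper bound.* Take $\beta>\beta^*$ and $W$ from Lemma C.3. Choose $\delta_0<\frac12$ so that $\mathcal GW\ge c|v|^{-\beta-1}$ for $|v|\le\delta_0$. Let $K$ be the maximum of $W$ on $|v|\ge\delta_0$, and choose $\delta_1$ so that $W-K\ge2$ for $|v|\le\delta_1$.

Let $\phi_0$ be a smooth periodic function whose critical points all lie within $\delta_1/(2\sqrt k)$ of an integer. Then $\phi(v)=\sum_i\phi_0(v_i)$ has no critical point with $|v|\ge\delta_1$. By Lemma A.2, $\mathcal Ge^{K'\phi}>0$ on that set for large $K'$. Rescale $e^{K'\phi}$ by an increasing affine map to obtain $F_0$ with values in $[\frac12,1]$.

Let $\chi$ be smooth, convex and equal to $|\cdot|$ outside $[-\frac14,\frac14]$. Put

$$F=\tfrac12\big(W-K+F_0+\chi(W-K-F_0)\big).$$

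Then $F=W-K$ for $|v|\le\delta_1$ and $F=F_0$ for $|v|\ge\delta_0$. In between, $\mathcal GF$ is at least a convex combination of $\mathcal GW$ and $\mathcal GF_0$. Therefore $\mathcal GF\ge c|v|^{-\beta-1}$ on the whole punctured torus.

*Step 5: the upper bound.* Start blocks at any time $s\in[t_0,T/4]$. By (14), the mean of $F(v_t)$ rises by at least $c\alpha^2m$ per block until $|v_t|<\bar r$. Also $0\le F\le C\alpha^{-\beta}$. With conditional probability at least $\frac12$, this region is therefore reached within $C\alpha^{-2-\beta}$ steps.

Let $T_1=\lceil\alpha^{-2-\beta-\eta}\rceil$. By Lemma C.2, with conditional probability at least $\frac12\alpha^{C_1\eta}$ there is no disagreement in $(s+T_1,s+T_1+n]$. Repeat this attempt $\lceil\ell\alpha^{-C_1\eta}\rceil$ times in succession. Some attempt succeeds, except with negligible probability.

After the first success $D_t$ is negligible, and Lemma C.1 excludes further disagreements with probability $1-o(1)$. Thus $\tau\le\alpha^{-2-\beta-(C_1+2)\eta}$ with probability $1-o(1)$. Choosing $\beta$ close to $\beta^*$ and $\eta$ small proves part (i). □

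## D Proofs of the corollaries

### D.1 Proof of Corollary 3.1

*Step 1: any two runs merge.* Fix a large ball. For small $\alpha$, Theorem 3.1 gives $\mathbb P(\tau<\infty)\ge\frac12$ for all pairs started in it. By (6) with $q=1$, every pair visits the ball infinitely often. Lévy's zero-one law gives $\tau<\infty$ almost surely, and hence $|\theta_t-\theta_t'|=O(\gamma^t)$.

*Step 2: an invariant law.* By (6), the time averages of the laws of $\theta_t$ have bounded second moments. For $t\ge1$, the coordinates have densities bounded by $C/\alpha$. Any weak limit point thus gives no mass to the coordinate hyperplanes. The transition kernel is weakly continuous off these hyperplanes, so the limit point is invariant.

*Step 3: measurability and uniqueness.* Take a stationary chain with this law, and let $\mu_t$ be the conditional law of its state given the data up to $t$. Two conditionally independent draws from $\mu_0$, run on common data, become conditionally independent draws from $\mu_t$. Their distance has the same law for every $t$ and tends to zero by Step 1. Hence $\mu_t$ is a point mass.

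The solution is therefore a function of current and past i.i.d. data, and so it is ergodic. Two such solutions are jointly stationary and merge by Step 1, so they coincide. □

### D.2 Proof of Corollary 3.2

*Step 1: the matrices $\Omega_i$.* Let $v$ be the variance of an irrelevant feature. Independence gives Assumption 3.1 (iii) and $H_{JA}=0$. Hence $b_{i,t}=\kappa e_i+a_{i,t}a_{J,t}$. Its second moment matrix is diagonal with positive entries, which gives part (iv).

For $j\in J\setminus\{i\}$, the sequence $a_{j,t}$ has mean zero and is independent of $L_i$ and of the other features. So $\Omega_i$ is diagonal, and Wald's identity gives $(\Omega_i)_{jj}=v^2$. Also,

$$(\Omega_i)_{ii}=\frac{\mathbb E\big(\sum_{t\le L_i}(\kappa+a_{i,t+1}^2)\big)^2}{\mathbb EL_i}\ge\mathbb E(\kappa+a_{i,t}^2)^2>v^2.$$

Thus $\Omega_i=v^2(I+\rho e_ie_i^\top)$, with $\rho>0$ independent of $i$ and $k$. It follows that $\mathcal L$ is a positive multiple of $\sum_j\omega_j\partial_j^2$, where $\omega_j=1+\rho|u_j|/\|u\|_1$.

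For $W=\|u\|_d^{-\beta}$, at a point with $\|u\|_d=1$ where $W$ is $C^2$, the sign of $\mathcal LW$ is that of

$$(\beta+d)\sum_j\omega_j|u_j|^{2d-2}-(d-1)\sum_j\omega_j|u_j|^{d-2}. \tag{15}$$

*Step 2: the case $d=2$.* Expression (15) equals

$$(\beta+2)\Big(1+\rho\,\frac{\sum_j|u_j|^3}{\sum_j|u_j|}\Big)-(k+\rho).$$

The ratio is at most one, and it is at least $1/k$ by Chebyshev's sum inequality. So (15) is negative if $\beta+2<(k+\rho)/(1+\rho)$, and nonnegative if $\beta+2\ge k$. The definition of $\beta^*$ and the comparison principle in Lemma C.3 give the first two bounds.

*Step 3: the case $1<d<2$.* Jensen's inequality gives $\sum_j|u_j|^{2d-2}\le k^{2/d-1}$ and $\sum_j|u_j|^{d-2}\ge k^{2/d}$. Off the coordinate hyperplanes, (15) is therefore at most

$$(\beta+d)(k^{2/d-1}+\rho)-(d-1)k^{2/d}.$$

If the last bound of the corollary failed, this would be negative for some $\beta>\beta^*$. Take $W_2\in\mathcal H_\beta$ with $\mathcal LW_2>0$, and rescale it to touch $W$ from below.

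The contact point has no zero coordinate. If $u_j=0$, then $W(u\pm he_j)\le W(u)-c|h|^d$ for small $h$, which is impossible for a function touched from below by a $C^2$ function. At the contact point we therefore have $0>\mathcal LW\ge\mathcal LW_2>0$, a contradiction.

Letting $k\to\infty$ and then $d\uparrow2$ gives $\nu/k\to1$. □
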